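# HOW LONG GRADIENT SAMPLING CAN JAM: COMPLEXITY THEOREMS FOR A CLASS OF ε-CONTROLLED ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case complexity of the gradient sampling algorithm, up to constant factors in the exponent. Let $f$ be $L$-Lipschitz on $\mathbb R^n$, let $\nu$ be the stationarity tolerance, and put $\kappa=L/\nu$. Fix the Armijo parameters, and suppose that $n\ge4$, that $\kappa$ exceeds a constant, and that the sample size lies between $n$ and $\kappa^{n/8}$. Apart from a factor which counts descent steps and radius reductions, the worst-case expected number of iterations is $\kappa^{\Theta(n\min\{n,\kappa^2\})}$. The lower bound is attained on convex functions. A multistep version which retains one vector reduces this number to $\kappa^{\Theta(n)}$. The same analysis shows that, for every locally Lipschitz function, all accumulation points are almost surely stationary.

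## 1. Introduction

Ever since Zoutendijk [19], the standard protection against jamming has been to compute a search direction from all the gradients that matter within a tolerance ε, and to reduce ε only when that direction becomes too poor. Polak and Tishyadhigama [16] called such algorithms ε-controlled. They identified the properties which make the one-step and the multistep versions converge.

For a Lipschitz function, the relevant gradients are those in a ball of radius ε about the iterate [12]. Since these cannot be enumerated, Burke, Lewis and Overton [5] proposed to draw a few of them at random. Their gradient sampling algorithm, revised by Kiwiel [14], has become a standard method of nonsmooth, nonconvex optimization; see [4] for a survey and [2,7] for later variants.

The convergence theorems for this algorithm show that jamming cannot last forever, but not how long it can last. They assume that the cost is continuously differentiable on an open set of full measure [4], or has other special structure [3]. Local rates are known under further assumptions [11,13]. Polynomial bounds are known for different algorithms, which sample along trial directions [8,18] or descend on a smoothed cost [15]. For gradient sampling itself, we know of no bound valid for all Lipschitz functions, and of no lower bound which excludes polynomial complexity.

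In this paper we supply both. Let $\kappa$ be the ratio of the Lipschitz constant to the stationarity tolerance.

- For a fixed dimension $n\ge2$ and a fixed sample size $m\ge n$, the worst-case expected number of iterations grows like a power of $\kappa$ with exponent between $(n-1)^2$ and $n^2+n$. The lower bound holds for a maximum of $2n+1$ affine functions. By comparison, an exhaustive search of the sampling ball for a descent step needs only $(1+4\kappa)^n$ function values.
- When $n$ and $\kappa$ both vary, the exponent has order $n\min\{n,\kappa^2\}$, in the range specified in Corollary (21).
- If one aggregate vector is carried between iterations, the exponent in fixed dimension lies between $n-1$ and $n+2$. This measures the advantage of a multistep antijamming scheme over one which forgets its gradients.

We also remove the differentiability assumption from the convergence theorem. Finally, we show that the same directions give polynomial complexity if the Armijo rule is replaced by a short fixed step and $m\ge8n\kappa$.

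The key hypothesis of [16, Corollary (28)] is that the cost falls in proportion to the distance traveled. We use it twice. It yields convergence, as it does there, and it is also what confines the iterates in our worst-case example.

## 2. The Essential Properties of Gradient Sampling

Consider the problem

(1) $$\min\{f(x)\mid x\in\mathbb R^n\},$$

where $f$ is locally Lipschitz, and hence differentiable almost everywhere. We write $|\cdot|$ for the Euclidean norm, $B(x,\varepsilon)$ for a closed ball, $v_n$ for the volume of the unit ball, and $\partial f$ for the Clarke subdifferential. Let

(2) $$\partial_\varepsilon f(x)\triangleq\operatorname{co}\bigcup_{y\in B(x,\varepsilon)}\partial f(y).$$

A point $x$ is $(\varepsilon,\nu)$-*stationary* if $\partial_\varepsilon f(x)$ contains a vector of norm at most $\nu$. For a finite set $S$, let $\operatorname{Nr}S$ be the point of least norm in $\operatorname{co}S$. If $g=\operatorname{Nr}S$, then $\langle v,g\rangle\ge|g|^2$ for all $v\in S$.

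A selector $p$ lets us treat two algorithms together. The choice $p=0$ gives gradient sampling. The choice $p=1$ gives a multistep version, which uses the aggregation device of Wolfe [17]; compare [7].

**(3) Algorithm.**

*Parameters:* $p\in\{0,1\}$; $\beta,\gamma\in(0,1)$; a sample size $m\ge1$; positive nonincreasing sequences $\varepsilon_j\to0$ and $\nu_j\to0$, with $\varepsilon_0\le1$.

*Step 0:* Choose $x_0$ and $a_0\in\partial f(x_0)$. Set $i=j=0$.

*Step 1:* Draw $y^1,\dots,y^m$ independently and uniformly from $B(x_i,\varepsilon_j)$. Compute $g_i=\operatorname{Nr}\{a_i,\nabla f(y^1),\dots,\nabla f(y^m)\}$.

*Step 2:* If $|g_i|\le\nu_j$, set $x_{i+1}=x_i$, choose $a_{i+1}\in\partial f(x_{i+1})$, increase $j$ by one, and go to Step 5.

*Step 3:* Try $t=1,\beta,\beta^2,\dots$, and let $t_i$ be the first value such that

(4) $$f(x_i-tg_i/|g_i|)<f(x_i)-\gamma t|g_i|.$$

Let $\tau_j$ denote the trial value in $(\beta\varepsilon_j/2,\varepsilon_j/2]$. If $p=1$, abandon the search when $\tau_j$ fails. If $p=0$, the search may be abandoned at any time after $\tau_j$ fails, and must be abandoned if it would not terminate. An abandoned search gives $t_i=0$.

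*Step 4:* Choose $x_{i+1}$ such that

(5) $$|x_{i+1}-x_i|\le2t_i,\qquad f(x_{i+1})\le f(x_i)-\gamma t_i|g_i|.$$

If $p=1$ and $t_i=0$, set $a_{i+1}=g_i$. Otherwise choose $a_{i+1}\in\partial f(x_{i+1})$.

*Step 5:* Increase $i$ by one and go to Step 1. ###

**(6) Remark.** The natural choice in Step 4 is $x_i-t_ig_i/|g_i|$. Condition (5) also admits the perturbation used in [14] to keep the iterates at points of differentiability. With $a_i=\nabla f(x_i)$, the full search in Step 3 always terminates. All choices are assumed to be measurable and not to anticipate future samples. ###

Given $0<\nu\le L$, we define

(7) $$\kappa\triangleq\frac L\nu,\qquad \eta\triangleq\frac{1-\gamma}2,\qquad q\triangleq\min\left\{n,\left\lceil\frac{2\kappa^2}\eta\right\rceil\right\},\qquad \omega\triangleq\frac12\left(\frac{\beta\eta}{8\kappa}\right)^n.$$

The letters $c$ and $C$ denote positive constants which depend only on $\beta$ and $\gamma$. We say that a vector $v$ *violates* $g$ if $\langle v,g\rangle<(1-\eta)|g|^2$.

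We need three facts about nearest points. The first two are classical. The third is the exchange argument for core-sets [1,10].

**(8) Lemma.** Suppose that all the vectors below lie in $B(0,L)$.

(i) If $S$ is finite and $a\in S$, then $\operatorname{Nr}S$ is a convex combination of $a$ and at most $n$ other elements of $S$.

(ii) If $v$ violates $g$, then $|\operatorname{Nr}\{g,v\}|^2\le|g|^2-\eta^2|g|^4/(4L^2)$.

(iii) Let $A$ be a nonempty finite set, and let $Y$ be a finite list of at least $q$ vectors. Then $Y$ has a sublist $Q$ of length $q$ such that $g=\operatorname{Nr}(A\cup Q)$ either has norm at most $\nu$ or is violated by no element of $Y$.

*Proof.* (i) Minimize $\sum\lambda_v$ subject to $\lambda\ge0$ and $\sum_{v\in S}\lambda_v(v-a)=\operatorname{Nr}S-a$. The minimum is at most one, and a basic solution has at most $n$ nonzero entries.

(ii) We have
$$|g+\lambda(v-g)|^2\le|g|^2-2\lambda\eta|g|^2+4L^2\lambda^2$$
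for $\lambda\in[0,1]$. Take $\lambda=\eta|g|^2/(4L^2)$.

(iii) Choose $Q$ to minimize $|g|$. If $q=n$, then (i) gives $g=\operatorname{Nr}(A\cup Y)$, and there is no violator.

Otherwise $q\ge2\kappa^2/\eta$. Suppose that $|g|>\nu$ and that $v\in Y$ violates $g$. By (ii), $g'=\operatorname{Nr}(A\cup Q\cup\{v\})$ satisfies
$$|g'|^2<|g|^2-\frac{\eta^2\nu^4}{4L^2}\le|g|^2-\frac{L^2}{q^2}.$$
In a convex combination representing $g'$, one of the $q+1$ members of $Q\cup\{v\}$, say $v'$, has weight $\lambda\le1/(q+1)$. Deleting it and renormalizing gives
$$g''=g'+\frac\lambda{1-\lambda}(g'-v').$$
If $\lambda>0$, then $\langle v',g'\rangle=|g'|^2$, so $g'-v'$ is orthogonal to $g'$ and has norm at most $L$. In either case $|g''|^2\le|g'|^2+L^2/q^2<|g|^2$. This contradicts the choice of $Q$. ###

For a given ball $B(x,\varepsilon)$, with $y$ uniformly distributed in it, put

(9) $$V(g)\triangleq\Pr\{\nabla f(y)\text{ violates }g\}.$$

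The usual analysis asks the samples to approximate the least element of $\partial_\varepsilon f(x)$. The probability of that event depends on $f$ and can be arbitrarily small. It is enough to ask that $V(g)$ be small, and this happens with a probability which does not depend on $f$.

**(10) Essential Properties.**

(i) At every iteration, $g_i\in\partial_{\varepsilon_j}f(x_i)$ and

(11) $$f(x_{i+1})-f(x_i)\le-\frac\gamma2|g_i|\,|x_{i+1}-x_i|.$$

In (ii) and (iii), suppose that $f$ is $L$-Lipschitz on $B(x,2\varepsilon)$ and that $0<\nu\le L$.

(ii) If $\nu<|g|\le L$ and $V(g)\le\omega$, then
$$f(x-tg/|g|)<f(x)-\gamma t|g|\qquad\text{for all }t\in(\beta\varepsilon/2,\varepsilon/2].$$

(iii) Let $m\ge q$ and $|a|\le L$. Let $g=\operatorname{Nr}\{a,\nabla f(y^1),\dots,\nabla f(y^m)\}$, where the $y^l$ are independent and uniform in $B(x,\varepsilon)$. Then
$$\Pr\{|g|\le\nu\ \text{ or }\ V(g)\le\omega\}\ge(C\kappa)^{-(n+1)q}.$$

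*Proof.* (i) The vector $a_i$ is chosen afresh whenever the point or the radius changes, so the inclusion follows by induction. Inequality (11) follows from (5).

(ii) Suppose that the conclusion fails for some $t$. Put $u=g/|g|$ and $r=\eta t|g|/(4L)$. For $w\perp u$ with $|w|\le r$, the segment from $x+w$ to $x+w-tu$ lies in $B(x,\varepsilon)$. The Lipschitz condition gives
$$f(x+w-tu)-f(x+w)\ge-\gamma t|g|-2Lr=-(\gamma+\eta/2)t|g|.$$

By Fubini's theorem, for almost every $w$, the function $f$ is differentiable at almost every point of this segment. Let $\lambda(w)$ be the length of the part on which $\nabla f$ violates $g$. On the rest, $\langle\nabla f,u\rangle\ge(1-\eta)|g|=(\gamma+\eta)|g|$. Integration along the segment gives
$$f(x+w-tu)-f(x+w)\le-(\gamma+\eta)t|g|+2L\lambda(w).$$
Hence $\lambda(w)\ge r$ for almost every $w$, and the violating set has volume at least $v_{n-1}r^n$. Since $v_n\le2v_{n-1}$ and $r/\varepsilon>\beta\eta/(8\kappa)$, we obtain $V(g)>\omega$, a contradiction.

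(iii) We use a sample compression argument, as in [9,6]. Condition on the first $m-q$ gradients, and let $A$ consist of these and $a$. Call a list $Q$ of $q$ vectors *good* if $g_Q=\operatorname{Nr}(A\cup Q)$ satisfies $|g_Q|\le\nu$ or $V(g_Q)\le\omega$. We must bound from below the probability $\pi$ that $q$ fresh gradients form a good list.

Let $R=4q/\omega\ge128$ and $N=\lceil R\ln R\rceil\le R^2$. Consider a list $Y$ of $N$ fresh gradients. Fix $q$ of its positions. The probability that they form a list $Q$ which is not good, while none of the other $N-q$ gradients violates $g_Q$, is at most $(1-\omega)^{N-q}$. The probability that this occurs for some choice of positions is therefore at most
$$N^q(1-\omega)^{N-q}\le\exp(2q\ln R-4q\ln R+q)\le\tfrac12.$$
Outside this event, the sublist supplied by Lemma (8)(iii) is good. Each of the at most $N^q$ choices of positions gives a good list with probability $\pi$, so $N^q\pi\ge1/2$. Finally, $R\le(128\kappa/(\beta\eta))^n$, which gives $2N\le(C\kappa)^{n+1}$. ###

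## 3. Upper Bounds and a Convergence Theorem

Fix a target level $J$, and write $\varepsilon=\varepsilon_J$ and $\nu=\nu_J$. Let $T$ be the number of iterations up to and including the one at which the test in Step 2 succeeds with $j=J$. At that iteration, the algorithm holds a certificate that its iterate is $(\varepsilon,\nu)$-stationary. For $\Delta>0$, put

(12) $$K\triangleq J+1+\frac{2\Delta}{\beta\gamma\varepsilon\nu}.$$

**(13) Theorem.** Suppose that $f$ is $L$-Lipschitz, that $\nu\le L$, and that $f(x_0)-\inf f\le\Delta$.

(i) If $p=0$ and $m\ge q$, then $\mathbb ET\le K(C\kappa)^{(n+1)q}$.

(ii) If $p=1$ and $m\ge1$, then $\mathbb ET\le K(C\kappa)^{n+2}$.

*Proof.* Call an iteration *productive* if the test in Step 2 succeeds or if $t_i\ge\tau_j$. Among the first $T$ iterations, at most $J+1$ are of the first kind. Each one of the second kind lowers $f$ by more than $\beta\gamma\varepsilon\nu/2$. Thus at most $K$ of them are productive.

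By (10)(ii), an iteration with $j\le J$ is productive whenever $|g_i|\le\nu$ or $V(g_i)\le\omega$, where $V$ refers to $B(x_i,\varepsilon_j)$.

(i) Given the past, each of these iterations is productive with probability at least $\pi=(C\kappa)^{-(n+1)q}$, by (10)(iii). The expected number of productive iterations is therefore at least $\pi\,\mathbb ET$, and it is at most $K$.

(ii) Suppose that iteration $i$ is not productive. Then $V(g_i)>\omega$, the point and the radius stay unchanged, and $a_{i+1}=g_i$. In particular, $|g_{i+1}|\le|g_i|$. With conditional probability greater than $\omega$, the next sample contains a violator of $g_i$. In that case Lemma (8)(ii) gives
$$|g_{i+1}|^{-2}\ge|g_i|^{-2}+\frac{\eta^2}{4L^2}.$$
After $\lceil4\kappa^2/\eta^2\rceil$ such events in one run of unproductive iterations, the norm is at most $\nu$. Hence the conditional expected wait for the next productive iteration is at most
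$$1+\lceil4\kappa^2/\eta^2\rceil/\omega\le(C\kappa)^{n+2}.$$
There are at most $K$ such waits. ###

The Essential Properties use nothing about $f$ except a local Lipschitz constant. Consequently, the two-case argument of [16, Theorem (24)], a version of which is used in [14], now applies without a differentiability assumption.

**(14) Theorem.** Let $f$ be locally Lipschitz. Suppose that $p=0$ and $m\ge n$, or that $p=1$. Then, with probability one, every accumulation point $\hat x$ of $\{x_i\}$ satisfies $0\in\partial f(\hat x)$.

*Proof.* We work on the event that an accumulation point exists. On this event, $f(x_i)$ decreases to a finite limit.

We first show that $j\to\infty$ almost surely. If $j$ is eventually constant, then $|g_i|>\nu_j$ for all large $i$. By (11), the sequence has finite length and converges. The Lipschitz constants of $f$ on the balls $B(x_i,2)$ are then bounded.

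- For $p=0$, the conditional probabilities of a productive iteration stay bounded away from zero. By the conditional Borel–Cantelli lemma, infinitely many iterations are productive, except on a null set.
- For $p=1$, the same conclusion holds because each run of unproductive iterations is almost surely finite, by the proof of (13)(ii).

All but finitely many of these iterations lower $f$ by at least $\beta\gamma\varepsilon_j\nu_j/2$, which is impossible.

Now suppose that $j\to\infty$, and that $\hat x$ is an accumulation point with $0\notin\partial f(\hat x)$. By upper semicontinuity, there exist $\rho,\delta>0$ such that all vectors in $\partial_{2\rho}f(\hat x)$ have norm at least $\delta$. For all large $i$ with $x_i\in B(\hat x,\rho)$, we then have $|g_i|\ge\delta>\nu_j$, so $j$ is not increased.

The sequence must therefore leave $B(\hat x,\rho)$ infinitely often. It also visits $B(\hat x,\rho/2)$ infinitely often. By (11), each late passage from the smaller ball to the outside of the larger one lowers $f$ by at least $\gamma\delta\rho/4$. This contradicts the convergence of $f(x_i)$. ###

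## 4. A Convex Function on Which the Algorithm Jams

The bound in (13)(i) corresponds to waiting until $q$ samples fall, in the same iteration, into a set of relative volume about $\kappa^{-n}$. We now show that such a wait can be unavoidable. We make the following assumption, which holds in particular when $a_i=\nabla f(x_i)$, as in [5,14].

**(15) Assumption.** Whenever $a_i$ is chosen from $\partial f(x_i)$, it is a limit of gradients of $f$ at points tending to $x_i$. ###

We keep the notation $J,\varepsilon,\nu,T$ of Section 3.

**(16) Theorem.** Suppose that (15) holds. Let $D\ge5\nu$ and $\kappa=L/\nu$, and define $\psi$ in any one of the following cases.

(i) $p=0$, $n\ge2$, $\gamma\kappa\ge432n^2$, and
$$\psi=m^{n-1}\left(\frac{432n^2}{\gamma\kappa}\right)^{(n-1)^2}.$$

(ii) $p=0$, $n\ge4$, $\gamma\kappa\ge648$, and
$$\psi=\left[m\left(\frac{648}{\gamma\kappa}\right)^{n/2}\right]^r,\qquad r=\min\left\{\left\lfloor\frac n4\right\rfloor,\left\lfloor\left(\frac{\gamma\kappa}{108}\right)^2\right\rfloor\right\}.$$

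(iii) $p=1$, $n\ge2$, $\gamma\kappa\ge648$, and
$$\psi=m\left(\frac{648}{\gamma\kappa}\right)^{n-1}.$$

Then there is a convex $L$-Lipschitz function $f$, with $f(0)=0$ and $\min f=-D$, which has the following properties. No point of $B(0,1)$ is $(1,\nu)$-stationary. For every $x_0\in B(0,\varepsilon/\kappa^2)$ and every integer $I\ge0$,
$$\Pr\{T>I\ \text{ and }\ x_0,\dots,x_I\in B(0,\varepsilon/\kappa)\}\ge1-I\psi.$$
In particular, $\mathbb ET\ge1/(2\psi)$. In case (i), $f$ is a maximum of $2n+1$ affine functions.

*Proof.* Multiplying $f$ and all the $\nu_j$ by a common factor does not change the iterates. We may therefore take $L=3$. Put $\sigma=2\nu=6/\kappa$.

*The function.* We use integers $1\le r\le k\le n-1$, chosen as follows.

- In case (i), $k=r=n-1$.
- In case (ii), $r$ is as stated and $k=2r-1$.
- In case (iii), $k=r=1$.

Let

(17) $$\theta\triangleq\frac{36}{\gamma\kappa}\cdot\frac{k+1+r}{k+1-r}.$$

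Thus $\theta\le72n/(\gamma\kappa)$ in case (i), and $\theta=108/(\gamma\kappa)$ in the other two cases. In every case, $\sigma\le\theta\le1/6$ and $r\theta^2\le1$.

Write $x=(y,z,s)\in\mathbb R^k\times\mathbb R^{n-1-k}\times\mathbb R$; in case (i), $z$ is absent. Let $u_0,\dots,u_k\in\mathbb R^k$ be unit vectors forming a regular simplex, so that $\langle u_l,u_{l'}\rangle=-1/k$ for $l\ne l'$. The function $h(y)=\max_l\langle u_l,y\rangle$ is 1-Lipschitz and satisfies $h(y)\ge|y|/k$. Define

(18) $$f(y,z,s)\triangleq\max\{\,h(y)+\sigma s,\ \ 2h(y)+|z|+\theta s,\ \ -D\,\}.$$

This function is convex and 3-Lipschitz. It satisfies $f(0)=0$, $\min f=-D$, and $f(x)\ge-\sigma|x|$.

The constant piece is inactive near $B(0,2)$. On that ball, every gradient, and every limit of gradients, has one of the two forms
$$(u_l,0,\sigma)\qquad\text{or}\qquad(2u_l,\zeta,\theta)\ \text{ with }|\zeta|\le1.$$
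We call the first kind *hidden* and the second *visible*. All have last coordinate at least $2\nu$, so no point of $B(0,1)$ is $(1,\nu)$-stationary.

*Too few hidden gradients give a long vector.* Let $H\subset\{0,\dots,k\}$ have $r$ elements. Put
$$\lambda=\frac{\theta k}{k+1+r},\qquad w=\sum_{l\in H}u_l,\qquad d=(\lambda w,0,1).$$
Then $\langle u_l,w\rangle$ equals $(k+1-r)/k$ for $l\in H$, and $-r/k$ otherwise. It follows that $|w|^2\le r$ and $|d|^2\le1+r\theta^2\le2$.

A hidden gradient with index in $H$ has inner product at least $\lambda(k+1-r)/k$ with $d$. A visible gradient has inner product at least $\theta-2\lambda r/k$. By (17), both numbers equal $36/(\gamma\kappa)$. Consequently, every convex combination $g$ of visible gradients and at most $r$ hidden gradients satisfies

(19) $$|g|\ge\frac{36}{\sqrt2\,\gamma\kappa}\ge\frac{4\sigma}\gamma.$$

*Long vectors confine the iterates.* Call an iteration *lucky* if at least $r$ of its sampled gradients are hidden. Suppose that none of the iterations $0,\dots,I-1$ is lucky. We show by induction that $|x_i|\le\varepsilon/\kappa$ for $i\le I$, and that $g_i$ satisfies (19) for $i<I$.

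Assume that the bound holds for $x_0,\dots,x_i$, where $i<I$. Then all samples up to iteration $i$ lie in $B(0,2)$.

- If $p=0$, then $g_i$ involves at most $r-1$ sampled hidden gradients, together with $a_i$.
- If $p=1$, then $r=1$, so no hidden gradient has been sampled. The only one which can enter $g_i$ is the vector most recently chosen from $\partial f$.

In both cases (19) holds for $g_i$. Summing (11) now gives
$$-\sigma|x_{i+1}|\le f(x_{i+1})\le f(x_0)-2\sigma|x_{i+1}-x_0|\le(3+2\sigma)|x_0|-2\sigma|x_{i+1}|.$$
Hence $|x_{i+1}|\le5|x_0|/\sigma\le\varepsilon/\kappa$, which completes the induction.

Since $4\sigma/\gamma>\nu$, the test at level $J$ has not succeeded. Thus $T>I$, and the sampling radius remains in $[\varepsilon,1]$.

*Lucky iterations are rare.* A hidden gradient can occur only where the first piece of (18) is at least the second. At such a point,
$$h(y)+|z|\le\theta|s|.$$
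Consider an iteration with no lucky predecessor. A sample has the form $x_i+\rho\xi$, where $\rho\in[\varepsilon,1]$, $\xi$ is uniform in the unit ball, and $|x_i|\le\rho/\kappa\le\rho\theta/36$. If its gradient is hidden, then
$$h(\xi_y)+|\xi_z|\le\theta+3|x_i|/\rho\le2\theta.$$
This forces $|\xi_y|\le\min\{1,2k\theta\}$ and $|\xi_z|\le2\theta$.

The product of the unit balls in the three coordinate blocks lies in $B(0,\sqrt3)$. By scaling the first two blocks, we find that a sampled gradient is hidden with probability at most

(20) $$\chi\triangleq3^{n/2}\,\min\{1,2k\theta\}^k\,(2\theta)^{n-1-k}.$$

The conditional probability that the iteration is lucky is therefore at most $(m\chi)^r$. In the three cases, (20) gives, respectively,
$$\chi\le\left(\frac{432n^2}{\gamma\kappa}\right)^{n-1},\qquad \chi\le\left(\frac{648}{\gamma\kappa}\right)^{n/2},\qquad \chi\le\left(\frac{648}{\gamma\kappa}\right)^{n-1}.$$
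For the second estimate we used $n-1-k\ge n/2$. Thus $(m\chi)^r\le\psi$, and the probability of a lucky iteration among the first $I$ is at most $I\psi$. Finally,
$$\mathbb ET\ge\sum_{I\ge0}\max\{0,1-I\psi\}\ge\frac1{2\psi}.$$
###

The upper and lower bounds combine as follows.

**(21) Corollary.** Suppose that (15) holds and that $\Delta\ge6\nu$. Let $W_p$ be the supremum of $\mathbb ET$ over all $L$-Lipschitz $f$ and all $x_0$ with $f(x_0)-\inf f\le\Delta$.

(i) If $n\ge4$, $\kappa\ge(648/\gamma)^2$ and $n\le m\le\kappa^{n/8}$, then
$$\kappa^{\,cn\min\{n,\kappa^2\}}\le W_0\le K\kappa^{\,Cn\min\{n,\kappa^2\}},\qquad \kappa^{\,cn}\le W_1\le K\kappa^{\,Cn}.$$

(ii) If $n\ge2$ and $m\ge n$ are fixed, then there are $b,B>0$, depending on $n,m,\beta,\gamma$, such that for all large $\kappa$,
$$b\,\kappa^{(n-1)^2}\le W_0\le BK\kappa^{n^2+n},\qquad b\,\kappa^{n-1}\le W_1\le BK\kappa^{n+2}.$$

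The same bounds hold if the supremum is restricted to convex functions.

*Proof.* The upper bounds follow from Theorem (13), since $q\le n$ and $q\le3\kappa^2/\eta$.

For the lower bounds, take $D=\Delta-\nu$ in Theorem (16). Its starting points satisfy $f(x_0)\le L\varepsilon/\kappa^2\le\nu$, so they are admissible. Part (ii) follows from (16)(i) and (16)(iii).

Under the hypotheses of part (i), we have $648/(\gamma\kappa)\le\kappa^{-1/2}$. Hence (16)(ii) gives $\psi\le\kappa^{-nr/8}$, with $r\ge c\min\{n,\kappa^2\}$, and (16)(iii) gives $\psi\le\kappa^{-n/4}$. In both cases $\psi\le1/4$, so $1/(2\psi)\ge\psi^{-1/2}$. ###

**(22) Remark.** The proof of Theorem (16) uses only three features of the algorithm: the vectors from which $g_i$ is formed, inequality (11), and the fact that the radius stays in $[\varepsilon,1]$ until the test at level $J$ succeeds. The theorem therefore also covers unnormalized directions and inexact solutions of the problem in Step 1, provided that (11) is retained. It covers Polak's rule, which resets the radius after each step, as well as Zoutendijk's monotone rule used in (3). ###

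## 5. The Role of the Armijo Rule

In (18), the cost is governed near the iterate by gradients which are almost never sampled. The Armijo rule makes the step depend on them nevertheless. Without this rule, only the average of $f$ over the sampling ball matters, and the familiar smoothing argument (see [15]) applies to the gradient sampling direction.

**(23) Theorem.** Let $f$ be $L$-Lipschitz, with $f(x_0)-\inf f\le\Delta$. Fix $\varepsilon>0$ and $0<\nu\le L$, and let $m\ge8n\kappa$. Compute $g_i$ as in Step 1 of (3), with radius $\varepsilon$ and $a_i\in\partial f(x_i)$. Stop if $|g_i|\le\nu$. Otherwise set
$$x_{i+1}=x_i-t\,g_i/|g_i|,\qquad t=\frac{\varepsilon}{2n\kappa}.$$
Then the number $T$ of iterations satisfies
$$\mathbb ET\le2+\frac{4n\kappa(\Delta+\varepsilon L)}{\varepsilon\nu}.$$

*Proof.* Let $\phi(x)$ be the average of $f$ over $B(x,\varepsilon)$. Then $\phi(x_0)-\inf\phi\le\Delta+\varepsilon L$, and $\nabla\phi(x)$ is the average of $\nabla f$ over the same ball. Two such balls whose centers are a distance $\delta$ apart have a symmetric difference of volume at most $2v_{n-1}\varepsilon^{n-1}\delta$. Since $2v_{n-1}\le nv_n$, the map $\nabla\phi$ is Lipschitz with constant $nL/\varepsilon$.

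Let $U_i$ be the fraction of $B(x_i,\varepsilon)$ on which $\langle\nabla f,g_i\rangle<|g_i|^2$. We bound its conditional mean as in [6]. Draw one additional gradient. By Lemma (8)(i), the nearest point for the enlarged sample is generated by $a_i$ and at most $n$ of the $m+1$ gradients. Deleting any other gradient $v$ leaves that nearest point $g$ unchanged, and $\langle v,g\rangle\ge|g|^2$. By symmetry, the conditional mean of $U_i$, given the past, is at most $n/(m+1)\le1/(8\kappa)$.

Whenever a step is taken, $\langle\nabla\phi(x_i),g_i/|g_i|\rangle\ge\nu-2LU_i$. Hence
$$\phi(x_i)-\phi(x_{i+1})\ge t(\nu-2LU_i)-\frac{nLt^2}{2\varepsilon}=\frac34t\nu-2LtU_i.$$

Let $X=\mathbb E\min\{T-1,I\}$, and sum this inequality over $i<\min\{T-1,I\}$. The expected sum of the $U_i$ over the larger range $i<\min\{T,I\}$ is at most $(X+1)/(8\kappa)$. Therefore
$$\Delta+\varepsilon L\ge\frac34t\nu X-\frac14t\nu(X+1).$$
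Solving for $X$ and letting $I\to\infty$ proves the theorem. ###

## Conclusion

The aim of this paper was to measure the protection against jamming which a sampled ε-control provides. It suffices for almost sure stationarity of accumulation points on every locally Lipschitz function. It can nevertheless be much slower than exhaustive search, even on a convex polyhedral function. The delay arises because several rare gradients must be drawn at once before a long step is accepted. Retaining one vector lets them be collected one at a time, and a short fixed step makes them unnecessary.

These are worst-case results. The lower bounds use a small ball of starting points, and they require $\gamma\kappa$ to be large, so they say nothing about a line search with $\gamma=0$. For gradient sampling in fixed dimension, we have determined the leading term $n^2$ of the exponent, but not its term of order $n$.

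## References

[1] M. Bădoiu and K. L. Clarkson, "Optimal core-sets for balls," Computational Geometry, 40, (2008) 14-22.

[2] A. S. Berahas, F. E. Curtis and L. Zebiane, "Gradient sampling for noisy nonsmooth nonconvex optimization," arXiv:2604.00278, (2026).

[3] D. Boskos, J. Cortés and S. Martínez, "Gradient sampling algorithm for subsmooth functions," preprint, (2025).

[4] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton and L. E. A. Simões, "Gradient sampling methods for nonsmooth optimization," in Numerical Nonsmooth Optimization, Springer, (2020); arXiv:1804.11003.

[5] J. V. Burke, A. S. Lewis and M. L. Overton, "A robust gradient sampling algorithm for nonsmooth, nonconvex optimization," SIAM J. Optimization, 15, (2005) 751-779.

[6] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," Mathematical Programming, 102, (2005) 25-46.

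[7] F. E. Curtis and M. Li, "Gradient sampling methods with inexact subproblem solutions and gradient aggregation," arXiv:2005.07822, (2020).

[8] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions," Advances in Neural Information Processing Systems, 35, (2022).

[9] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," Machine Learning, 21, (1995) 269-304.

[10] B. Gärtner and M. Jaggi, "Coresets for polytope distance," Proc. 25th Symposium on Computational Geometry, (2009).

[11] B. Gebken, "Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods," arXiv:2410.01382, (2024).

[12] A. A. Goldstein, "Optimization of Lipschitz continuous functions," Mathematical Programming, 13, (1977) 14-22.

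[13] E. S. Helou, S. A. Santos and L. E. A. Simões, "On the local convergence analysis of the gradient sampling method for finite max-functions," J. O. T. A., 175, (2017) 137-157.

[14] K. C. Kiwiel, "Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization," SIAM J. Optimization, 18, (2007) 379-388.

[15] T. Lin, Z. Zheng and M. I. Jordan, "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization," Advances in Neural Information Processing Systems, 35, (2022).

[16] E. Polak and S. Tishyadhigama, "New convergence theorems for a class of feasible directions algorithms," Memorandum No. UCB/ERL M78/25, University of California, Berkeley, (revised 1980).

[17] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," Mathematical Programming Study, 3, (1975) 145-173.

[18] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," Proc. 37th International Conference on Machine Learning, (2020).

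[19] G. Zoutendijk, Methods of Feasible Directions, Elsevier, Amsterdam, (1960).
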